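\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[parfill]{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\title{Sharp thresholds for paradoxical rejection\\ in uniform price day-ahead electricity auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
European day-ahead electricity auctions may reject a block bid, or a bid with a minimum income condition (MIC), that is profitable at the clearing prices. Madani and Van Vyve noted that their MIP framework can forbid such rejections beyond a threshold chosen bid by bid. We determine how low these thresholds can be set without making the market infeasible. There are three results. First, if every selection of bids can be balanced, some clearing has no losses and gives each rejected bid an opportunity cost of at most $2I+R$. Here $I$ is the bid's own price impact, and $R$, which is zero for blocks, measures the mismatch between its limit prices and its declared variable cost. This holds for any linear network and any number of bids and periods, and no smaller function of $(I,R)$ works. Second, for blocks with comparable impacts, a factor $2+\varepsilon$ is reached in polynomial time, while any factor below $2$ is NP-hard to reach even when a market equilibrium exists. Third, measured in EUR/MWh, the best threshold for blocks does not grow with the number $T$ of periods, whereas for MIC bids at one location it is of order exactly $\sqrt T$. Meeting the latter within any polynomial factor is PPAD-hard.
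\end{abstract}

\section{Introduction}

\subsection{Near-equilibrium in non-convex day-ahead auctions}

Indivisibilities and start-up costs can prevent an electricity auction from having an equilibrium with uniform prices. Every market design therefore gives up some equilibrium condition, and one would like to know by how much that condition has to be violated.

The classical estimates rest on the Shapley--Folkman lemma \cite{starr}, and involve the number of goods and the largest non-convexity in the market. They apply to convex hull pricing, advocated for Europe in \cite{stevens}, under which accepted bids may need compensation. Milgrom and Watt \cite{milgrom} leave every participant at an optimum, but use different prices for buyers and sellers and allow unallocated supply; their mechanism is adapted to power networks in \cite{ahunbay}. Paradoxical outcomes are removed in \cite{wang} by non-linear prices. H\"ubner \cite{hubner} shows that in random markets with mostly convex bids an exact equilibrium is likely to exist. None of these results bounds what a given bid may have to forgo under the rules used in Europe.

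\subsection{Paradoxical rejection in the PCR market}

Under the rules of the Price Coupling of Regions (PCR) \cite{euphemia}, there is one price per location and period, and supply equals demand. Hourly bids and the network are at equilibrium, and no accepted bid makes a loss. In exchange, block and MIC bids may be \emph{paradoxically rejected}. Such rejections are studied by simulation in \cite{meeus}.

Madani and Van Vyve \cite{mvv} describe all these outcomes by one mixed integer linear system, over which they optimize welfare, traded volume or total opportunity costs. The system contains a constraint
\begin{equation}\label{bigM}
d^r_j\le M_j(1-y_j),
\end{equation}
where $y_j$ is the acceptance variable of block $j$ and $d^r_j$ bounds its opportunity cost. They take $M_j$ proportional to the width of the whole price range, and remark \cite[Section 4.2]{mvv} that a smaller value would protect bids that are deep in the money. But small values can leave no feasible outcome: $M_j=0$ for all $j$ asks for an equilibrium. So \emph{which thresholds can an exchange promise to all bids at once?} To our knowledge this question has not been studied.

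\subsection{Contribution and structure of the article}

Section \ref{sec:money} gives the exact answer in terms of a bid's own price impact (Theorems \ref{thm:main} and \ref{thm:sharp}). It also gives a valid threshold that can be read from the hourly curves at the bid's own location. Section \ref{sec:algo} shows that the factor $2$ in this answer also separates tractable from NP-hard problems (Theorems \ref{thm:algo} and \ref{thm:np}). Section \ref{sec:mic} treats thresholds in EUR/MWh, for which MIC bids behave quite differently from blocks (Theorems \ref{thm:upper}--\ref{thm:ppad}).

Several ideas are borrowed. Markups on bids are used in \cite{milgrom}, there in a convexified market. The proof of Theorem \ref{thm:main} is an approximate potential argument, as in \cite{chen}; for blocks and linear curves the potential is the Cournot potential of \cite{monderer}. A fixed point followed by rounding is used in \cite{budish,azrieli}, and \cite{azrieli} derives lower bounds from discrepancy. Hardness results of the same type as ours are proved for course allocation in \cite{othman}, and our MIC gadgets imitate the threshold games of \cite{peng}.

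\section{Thresholds that can always be met}\label{sec:money}

\subsection{Opportunity costs and price impact: a toy example}\label{sec:toy}

Take one period in which the hourly demand sets the price $40-z/10$ when blocks supply $z$ MW. Block A sells 200 MW at the limit price 20, and block B sells 2 MW at the limit price 0. Table \ref{tab:toy} lists the outcomes.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Accepted & Price & Volume & Welfare & Opportunity costs\\ \hline
none & 40 & 0 & 0 & A: 4000, B: 80\\ \hline
A & 20 & 200 & 2000 & B: 40\\ \hline
B & 39.8 & 2 & 79.8 & A: 3960\\ \hline
A and B & 19.8 & 202 & 2039.8 & forbidden: A makes a loss\\ \hline
\end{tabular}
\caption{Outcomes of the toy instance}\label{tab:toy}
\end{table}

Accepting A lowers the price by 20, which costs A itself 4000. Accepting B lowers it by $0.2$, which costs B only $0.4$. We call these amounts the impacts of the two bids. All three objectives of \cite{mvv} accept A alone. Then B forgoes 100 times its impact, and this ratio tends to infinity as B shrinks. If B is accepted alone, A forgoes less than its impact. We shall see that an outcome of this second kind always exists, up to a factor $2$.

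\subsection{Market clearing for a fixed selection}

We use the market of \cite{mvv}, and allow hourly bids to be stepwise or linearly interpolated. The network is any polyhedron of feasible net positions.

\subsubsection*{Notation}
\begin{tabular}{ll}
$\ell$ & A local market, i.e.\ a pair (location, period), with price $\pi_\ell$\\
$j\in J$, $c\in C$ & Block bids and MIC bids; $k$ ranges over $K=J\cup C$\\
$P_{j\ell}$, $\lambda^j$ & Quantities (negative when selling) and limit price of block $j$\\
$q_h$, $\lambda^h$, $\ell(h)$ & Volume offered, limit price and market of the suborder $h\in H_c$\\
$F_c$, $V_c$ & Fixed and variable cost declared by the MIC bid $c$\\
$Q_{k\ell}$ & Total volume of bid $k$ in market $\ell$, in absolute value\\
$\mu_\ell(U)$ & Volume of hourly buy and sell bids in $\ell$ with limit price in $U\subseteq\mathbb R$
\end{tabular}

At prices $\pi$, the surpluses of the non-convex bids, if accepted, are the convex functions
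\[
s_j(\pi)=\sum_\ell P_{j\ell}(\lambda^j-\pi_\ell),\qquad
s_c(\pi)=\sum_{h\in H_c}q_h(\pi_{\ell(h)}-\lambda^h)^+ .
\]
An accepted MIC bid is executed at some $x\in X_c(\pi)\subseteq[0,1]^{H_c}$. This set is defined by $x_h=1$ if $\pi_{\ell(h)}>\lambda^h$ and $x_h=0$ if $\pi_{\ell(h)}<\lambda^h$. The \emph{margin} of the bid is its income minus its declared costs. As in \cite[Lemma 3]{mvv}, it equals
\begin{equation}\label{margin}
\sum_h q_hx_h(\pi_{\ell(h)}-V_c)-F_c=s_c(\pi)-\varphi_c(x),\qquad
\varphi_c(x):=F_c+\sum_h q_h(V_c-\lambda^h)x_h .
\end{equation}
The margin of a block is $s_j(\pi)$, so we put $\varphi_j=0$. The \emph{opportunity cost} of a rejected bid is the positive part of its largest margin over these executions.

Fixing the set $S\subseteq K$ of accepted bids turns welfare maximization into a linear or convex quadratic program, with value $W(S)$. \emph{We assume throughout that this program is feasible for every $S$.} Some assumption is needed, since a block that nobody can absorb is rejected whatever its limit price. By duality,
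\begin{equation}\label{dual}
W(S)=\min_\pi D_S(\pi),\qquad
D_S(\pi):=\sum_\ell f_\ell(\pi_\ell)+\Gamma(\pi)+\sum_{k\in S}s_k(\pi).
\end{equation}
Here $\Gamma(\pi)\in\mathbb R\cup\{+\infty\}$ is the largest congestion rent, a convex function. The function $f_\ell$ is the total surplus of the hourly bids in $\ell$. It is finite and convex, and its subgradients are the net hourly supplies. Hence
\begin{equation}\label{mono}
\xi'-\xi\ge\mu_\ell\big((p,p')\big)\qquad
\text{for } p<p',\ \xi\in\partial f_\ell(p),\ \xi'\in\partial f_\ell(p').
\end{equation}

A \emph{clearing} is a selection $S$ with an optimal primal-dual pair. It is \emph{admissible} if all accepted bids have non-negative margins. These are the outcomes allowed in \cite{mvv}. We fix one clearing for each $S$, by any tie-breaking rule, and write $\pi(S)$ for its prices. The technical price range of \cite{mvv} is taken wide enough to contain them. We write $S+k$ and $S-k$ for adding and removing a bid. Finally, $S^*$ is a maximizer of $W$ and $W^*=W(S^*)$.

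\subsection{Duality, price impact and slippage}

The \emph{impact} of bid $k$ is the largest amount by which its acceptance lowers its own surplus:
\[
I_k:=\max_{S\not\ni k}\ \big[s_k(\pi(S))-s_k(\pi(S+k))\big].
\]
Let $\varphi_k^+$ and $\varphi_k^-$ be the largest and smallest values of $\varphi_k$ on $\bigcup_S X_k(\pi(S))$, both zero for a block. The \emph{mismatch} of $k$ is $R_k:=\varphi_k^+-\varphi_k^-$.

Let $\Omega=\prod_\ell\Omega_\ell$ be a compact box containing every $\pi(S)$. Then $R_c\le\sum q_h|V_c-\lambda^h|$, where the sum is over the suborders with $\lambda^h\in\Omega_{\ell(h)}$. If the limit prices themselves serve as variable costs, as proposed in \cite{mp}, then $\varphi_c$ is constant and the mismatch vanishes.

\begin{lemma}[Welfare contribution of a bid]\label{lem:impact}
For $k\notin S$,
\[
s_k(\pi(S+k))\le W(S+k)-W(S)\le s_k(\pi(S)).
\]
\end{lemma}
\begin{proof}
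By \eqref{dual}, $W(S+k)\le D_{S+k}(\pi(S))=W(S)+s_k(\pi(S))$. Likewise $W(S)\le D_S(\pi(S+k))=W(S+k)-s_k(\pi(S+k))$.
\end{proof}

The slack in each of these standard inequalities is at most $I_k$. It can also be bounded from the local hourly curves. Define
\[
\omega_\ell(q):=\sup\{p'-p:\ p\le p' \text{ in }\Omega_\ell,\ \mu_\ell((p,p'))\le q\},\qquad
B_k:=\sum_\ell\int_0^{Q_{k\ell}}\omega_\ell(q)\,dq .
\]
Thus $\omega_\ell(q)$ is the largest price move caused by trading $q$ MW against the hourly bids of $\ell$ alone. We call $B_k$ the \emph{slippage} of $k$.

\begin{lemma}[Local curves suffice]\label{lem:slip}
The slack in each inequality of Lemma \ref{lem:impact} is at most $B_k$.
\end{lemma}
\begin{proof}
Take any selection $U$, put $\pi=\pi(U)$, and let $\pi'\in\Omega$. Let $r_\ell=|\pi'_\ell-\pi_\ell|$. Let $\nu_\ell(r)$ be the $\mu_\ell$-volume of the open interval of length $r$ that starts at $\pi_\ell$ and points towards $\pi'_\ell$.

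Since $\pi$ minimizes $D_U$ and the $f_\ell$ are finite, there are $\xi_\ell\in\partial f_\ell(\pi_\ell)$ such that $-\xi$ is a subgradient of $\Gamma+\sum_{i\in U}s_i$ at $\pi$. With \eqref{mono}, this gives
\[
D_U(\pi')-W(U)\ge\sum_\ell\big[f_\ell(\pi'_\ell)-f_\ell(\pi_\ell)-\xi_\ell(\pi'_\ell-\pi_\ell)\big]
\ge\sum_\ell\int_0^{r_\ell}\nu_\ell(r)\,dr .
\]
The set $\{r\in[0,r_\ell]:\nu_\ell(r)\le q\}$ lies in $[0,\omega_\ell(q)]$. By Fubini's theorem,
\[
Q_{k\ell}r_\ell-\int_0^{r_\ell}\nu_\ell(r)\,dr
\le\int_0^{r_\ell}(Q_{k\ell}-\nu_\ell(r))^+dr
\le\int_0^{Q_{k\ell}}\omega_\ell(q)\,dq .
\]
Summing over $\ell$, we obtain
\[
|s_k(\pi')-s_k(\pi)|\le\sum_\ell Q_{k\ell}r_\ell\le B_k+D_U(\pi')-W(U).
\]
For $U=S$ and $\pi'=\pi(S+k)$ we have $D_U(\pi')=W(S+k)-s_k(\pi')$, so $s_k(\pi(S))\le B_k+W(S+k)-W(S)$. For $U=S+k$ and $\pi'=\pi(S)$ we have $D_U(\pi')=W(S)+s_k(\pi')$, so $W(S+k)-W(S)\le B_k+s_k(\pi(S+k))$.
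\end{proof}

Put $E_k:=\min(I_k,B_k)\ge0$. The two lemmas give, for all $k\notin S$,
\begin{equation}\label{key}
s_k(\pi(S))-E_k\ \le\ W(S+k)-W(S)\ \le\ s_k(\pi(S+k))+E_k .
\end{equation}

\subsection{The optimal thresholds}

The framework of \cite{mvv} can bound losses as well as opportunity costs, so we treat both. The PCR rules are the case $M^a_k=0$.

\begin{theorem}\label{thm:main}
Let $M_k^a,M_k^r\ge0$ satisfy $M_k^a+M_k^r\ge 2E_k+R_k$ for all $k\in K$. There is a clearing in which each accepted bid $k$ has margin at least $-M^a_k$, and each rejected bid $k$ has opportunity cost at most $M^r_k$.

In particular, some admissible clearing has all opportunity costs at most $2\min(I_k,B_k)+R_k$. If $C=\emptyset$, its selection $S$ can be taken to satisfy $W(S)\ge W^*-\sum_{j\in S^*\setminus S}E_j$.
\end{theorem}
\begin{proof}
Give bid $k$ the markup $m_k=\varphi_k^++E_k-M_k^a$, and let $S$ maximize $W(S)-\sum_{k\in S}m_k$.

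If $k\in S$, then $W(S)-W(S-k)\ge m_k$. The right inequality of \eqref{key}, applied to $S-k$, gives $s_k(\pi(S))\ge\varphi_k^+-M^a_k$. By \eqref{margin}, the margin is at least $-M_k^a$.

If $k\notin S$, then $W(S+k)-W(S)\le m_k$. The left inequality of \eqref{key} gives $s_k(\pi(S))\le m_k+E_k$. Every margin of $k$ is therefore at most $m_k+E_k-\varphi_k^-=2E_k+R_k-M^a_k\le M^r_k$.

If $C=\emptyset$ and $M^a=0$, then $m_j=E_j\ge0$, and comparing $S$ with $S^*$ gives the welfare bound.
\end{proof}

So the system of \cite{mvv} stays feasible with $M_j=2E_j$ in \eqref{bigM}. The proof works equally with $B_k$ in place of $E_k$. The selection is then found by one primal welfare maximization with a modified objective, with no price variables. The markups only serve to select bids, and nobody pays them.

We say that the hourly curves are \emph{$(\tau,\kappa)$-liquid} if $\omega_\ell(q)\le\tau+\kappa q$ for all $\ell$ and $q$. One may think of $\tau$ as the gap between steps and of $\kappa$ as the slope. In this case
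\begin{equation}\label{liquid}
2B_k\le\sum_\ell\big(2\tau Q_{k\ell}+\kappa Q_{k\ell}^2\big).
\end{equation}
For illustration, with $\tau=0.1$ and $\kappa=0.005$, a flat 200 MW block need never be rejected when it is more than $1.2$ EUR/MWh in the money.

The toy example shows that the welfare bound is tight. Only B alone meets the thresholds, and as B shrinks the welfare loss tends to $E_A=2000$. The factor $2$ on the slippage is also tight: if A is the only block and its limit price is just above 20, it must be rejected and forgoes almost $4000=2B_A$. In that example the opportunity cost is only $I_A$, so one might hope to improve on $2I_k+R_k$. This is not possible.

\begin{theorem}\label{thm:sharp}
Let $I>0$, $R\ge0$ and $0<\varepsilon<1$. There is a market with one location, three periods, stepwise curves and three non-convex sell bids, each of impact $I$ and mismatch $R$, in which every admissible clearing gives some bid an opportunity cost of at least $(2-2\varepsilon)I+R$. If $R=0$, the three bids can be taken to be blocks.
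\end{theorem}
\begin{proof}
Given $p>p'>0$ and $\theta>0$, call a period a \emph{switch from $p$ to $p'$ at $\theta$} if it has three hourly bids: a sale of 1 MW at price 0, a purchase of $1+\theta$ MW at price $p$, and a large purchase at price $p'$. Its price is $p$ when the non-convex bids supply less than $\theta$, and $p'$ when they supply more.

Index periods and bids by $\mathbb Z/3\mathbb Z$. Choose $p>I$ so large that $\sigma:=R/(p-I/2)<\varepsilon/2$. Each period is a switch from $p$ to $p-I$ at $1-\varepsilon/2$. Bid $k$ is a MIC bid with $V=0$, $F=(2-\varepsilon)(p-I)+\varepsilon I$, and three suborders:
\begin{itemize}
\item $1$ MW in period $k$ at the limit price 0;
\item $1-\varepsilon$ MW in period $k-1$ at the limit price 0;
\item $\sigma$ MW in period $k-1$ at the limit price $p-I/2$.
\end{itemize}
Let $y_k\in\{0,1\}$ indicate acceptance. Bid $k+1$ supplies less than $1-\varepsilon/2$ in period $k$, so $\pi_k=p-Iy_k$ in every clearing. Hence $I_k=I$ and $R_k=\sigma(p-I/2)=R$.

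If $y_k=y_{k-1}=1$, the margin of $k$ is $-\varepsilon I$. Any two of the three bids are consecutive, so an admissible clearing accepts at most one. Then $y_k=y_{k-1}=0$ for some $k$, and this bid has margin $(2-\varepsilon+\sigma)p-F\ge(2-2\varepsilon)I+R$.

If $R=0$, then $\sigma=0$, and blocks with limit price $F/(2-\varepsilon)$ have the same margins and impacts.
\end{proof}

\section{Computing a clearing within the thresholds}\label{sec:algo}

In this section there are $n$ block bids and no MIC bids.

\subsection{Removal and reinsertion with memory}

EUPHEMIA improves its solutions by trying to reinsert paradoxically rejected blocks \cite{euphemia}. We show that reinsertion comes with a guarantee if a block may only return by adding more welfare than its last removal destroyed. The procedure has a tolerance $\eta>0$ and does not need to know the $E_j$.

\emph{Stage 1.} Start from $S=\emptyset$. While adding or removing one block raises $W$ by more than $\eta$, make the best such change.

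\emph{Stage 2.} Set all $m_j=0$. Apply the following rules until neither is applicable.
\begin{itemize}
\item[(a)] If $j\in S$ and $s_j(\pi(S))<0$, set $m_j:=(W(S)-W(S-j))^+$ and remove $j$.
\item[(b)] If $j\notin S$ and $W(S+j)-W(S)>m_j+\eta$, add $j$.
\end{itemize}

\begin{theorem}\label{thm:algo}
Let $E=\sum_jE_j$ and $\Delta=W^*-W(\emptyset)$. The procedure stops after solving $O\big(n^2\log(2+\Delta/\eta)+nE/\eta\big)$ programs with a fixed selection. It returns an admissible clearing with opportunity costs at most $2E_j+\eta$ and welfare at least $W^*-2E-n\eta$.
\end{theorem}
\begin{proof}
Each step solves $O(n)$ programs, so it suffices to count steps. Let $\gamma$ be the positive part of the best gain from a single change to $S$. By \eqref{dual} and \eqref{key},
\[
W^*-W(S)\le\sum_{j\in S^*\setminus S}s_j(\pi(S))-\sum_{j\in S\setminus S^*}s_j(\pi(S))\le n\gamma+E .
\]
So, while $W^*-W(S)-E$ is positive, each step of Stage 1 multiplies it by at most $1-1/n$. After $\lceil n\ln(1+\Delta/\eta)\rceil$ steps it is at most $\eta$, and at most $1+E/\eta$ steps remain. Stage 1 ends with $W(S)\ge W^*-E-n\eta$.

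In Stage 2, the right inequality of \eqref{key} shows that $0\le m_j\le E_j$ at all times. The quantity $\Psi=W(S)+\sum_{j\notin S}m_j$ does not decrease under (a), and increases by more than $\eta$ under (b). It starts at no less than $W^*-E-n\eta$ and never exceeds $W^*+E$. Hence there are at most $n+2E/\eta$ insertions, and at most $2n+2E/\eta$ removals.

At the end, the clearing is admissible because (a) does not apply. Since (b) does not apply, \eqref{key} gives $s_j(\pi(S))\le m_j+\eta+E_j\le2E_j+\eta$ for $j\notin S$. Finally, $W(S)\ge\Psi-E\ge W^*-2E-n\eta$.
\end{proof}

\begin{observation}
Finding an admissible clearing with opportunity costs at most $2E_j$, with no tolerance, is PLS-hard.
\end{observation}
\begin{proof}
Take a graph with edge weights $w_e>0$. Each edge is a period with a linear hourly curve of slope $w_e$. Each vertex $j$ is a block selling 1 MW in every incident period. With $w_j=\sum_{e\ni j}w_e$, we have $I_j=2B_j=w_j$, so $2E_j=w_j$. Choose the limit prices so that $s_j(\pi(S))=\frac32w_j-w_jy_j-w(j,S)$, where $w(j,S)$ is the weight of the edges from $j$ to its neighbours in $S$. The requirements become $w(j,S)\le w_j/2$ for $j\in S$ and $w(j,S)\ge w_j/2$ for $j\notin S$. They say that $S$ is a locally maximal cut, and finding one is PLS-complete \cite{schaffer}.
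\end{proof}

\subsection{Hardness below the factor two}

Suppose that all impacts lie between $1$ and a polynomial in the size of the instance. Then Theorem \ref{thm:algo} with $\eta=\varepsilon$ meets the thresholds $(2+\varepsilon)I_j$ in time polynomial in this size and in $1/\varepsilon$. Within the same class, a smaller factor is out of reach even when all opportunity costs could be zero.

\begin{theorem}\label{thm:np}
Fix $0\le\alpha<2$. Consider markets with one location, stepwise curves, sell blocks only, and $1\le I_j\le16n$ for all $j$. It is NP-hard to distinguish those that have a market equilibrium from those in which every admissible clearing gives some block $j$ an opportunity cost above $\alpha I_j$.
\end{theorem}
\begin{proof}
The reduction is given in Appendix \ref{app:np}.
\end{proof}

\section{Thresholds in EUR/MWh for MIC bids}\label{sec:mic}

\subsection{Depth of a rejected bid}

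Theorem \ref{thm:sharp} shows that a MIC bid may have to forgo $R$ however small its impact is. The reason is that its margin jumps when a price crosses one of its limit prices. It is then natural to measure a rejection by a price distance. Define the \emph{depth} of bid $k$ at prices $\pi$ as
\[
\rho_k(\pi):=\inf\{\|\pi'-\pi\|_\infty:\ k \text{ has a negative margin at $\pi'$ for some } x\in X_k(\pi')\}.
\]
This function is $1$-Lipschitz, or identically $+\infty$. For a block it equals $s_j(\pi)^+/\sum_\ell Q_{j\ell}$, the usual number of EUR/MWh by which the block is in the money. By Theorem \ref{thm:main} and \eqref{liquid}, a market with $(\tau,\kappa)$-liquid curves has an admissible clearing in which each rejected block has depth at most
\begin{equation}\label{blockdepth}
2\tau+\kappa\max_\ell Q_{j\ell}.
\end{equation}

From now on there is one location and no network, there are $T$ periods, and $Q=\max_{k,t}Q_{kt}$. We use the following form of Spencer's theorem \cite{spencer,lsv}. There is an absolute constant $C_0$ such that, for any $n$, any $z_1,\dots,z_n\in[-Q,Q]^T$ and any $u\in[0,1]^n$, some $y\in\{0,1\}^n$ satisfies
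\begin{equation}\label{spencer}
\Big\|\sum_k(y_k-u_k)z_k\Big\|_\infty\le C_0Q\sqrt T .
\end{equation}
Applying this to the fractional coordinates only, we may require $y_k=u_k$ whenever $u_k\in\{0,1\}$.

\begin{theorem}\label{thm:upper}
If the hourly curves are $(\tau,\kappa)$-liquid, there is an admissible clearing in which every rejected block or MIC bid has depth at most $2\tau+2C_0\kappa Q\sqrt T$.
\end{theorem}
\begin{proof}
Put $\delta=\tau+C_0\kappa Q\sqrt T$ and fix $r>\delta$. For $u\in[0,1]^K$, let $D_u(\pi)=\sum_tf_t(\pi_t)+\sum_ku_ks_k(\pi)$. This is a convex combination of the functions $D_S$. Each $D_S$ is a sum over $t$ of convex functions of $\pi_t$, each with a minimizer in $\Omega_t$. Hence the minimizers of $D_u$ over $\Omega$ are global minimizers. Call their set $\Pi(u)$.

Let $Y_k(\pi)$ be $\{1\}$, $[0,1]$ or $\{0\}$ according as $\rho_k(\pi)$ is greater than, equal to or less than $r$. The correspondence $(u,\pi)\mapsto\prod_kY_k(\pi)\times\Pi(u)$ on $[0,1]^K\times\Omega$ has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(u,\pi)$.

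As $\pi$ minimizes $D_u$, there are $\xi_t\in\partial f_t(\pi_t)$ and $z_k\in\partial s_k(\pi)\subseteq[-Q,Q]^T$ with $\xi+\sum_ku_kz_k=0$. Round $u$ to $y$ by \eqref{spencer}. Put $S=\{k:y_k=1\}$ and $e=\sum_k(y_k-u_k)z_k$. Then $e\in\partial D_S(\pi)$, while $0\in\partial D_S(\pi(S))$. By separability, \eqref{mono} and the convexity of the $s_k$, the hourly volume strictly between $\pi_t$ and $\pi_t(S)$ is at most $|e_t|$. Therefore $\|\pi(S)-\pi\|_\infty\le\delta$.

If $k\in S$, then $u_k>0$, so $\rho_k(\pi)\ge r$ and $\rho_k(\pi(S))>0$. Its margin is thus non-negative, and the clearing is admissible. If $k\notin S$, then $u_k<1$, so $\rho_k(\pi(S))\le r+\delta$. There are finitely many selections, so one of them works for a sequence $r\downarrow\delta$.
\end{proof}

\subsection{The square root is necessary}

The lower bounds use a small suborder to switch a whole MIC bid on or off. A \emph{sensor bid} at level $L$ has base suborders, with limit price 0 and total volume $b$, and one or two further suborders, the \emph{sensors}, each of volume $\sigma>0$. Its declared costs are $V=0$ and $F=bL+\sigma L/2$.

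\begin{lemma}[Sensor bids]\label{lem:sensor}
Suppose that $L>4H(b+\sigma)/\sigma$ and that $|\pi_t-L|\le H$ for all $t$.
(i) If every sensor is strictly out of the money at $\pi$, the margin is negative.
(ii) If some sensor is in the money by $r\in(0,H]$, the depth at $\pi$ is at least $r$.
\end{lemma}
\begin{proof}
Prices within $2H$ of $L$ are positive, so at such prices the base is fully executed. In case (i), the income is at most $b(L+H)<F$. In case (ii), let $\|\pi'-\pi\|_\infty<r$. The sensor is still fully executed at $\pi'$, so the income is at least $(b+\sigma)(L-2H)>F$.
\end{proof}

Multiplying all prices and costs by a constant rescales $\kappa$ and all depths alike. A large $L$ therefore only means that prices vary little relative to their level.

\begin{theorem}\label{thm:lower}
For every prime $T\equiv3\pmod4$, there is a market with $T$ periods, MIC bids, linear hourly curves, $\tau=0$ and $\kappa=Q=1$, in which every admissible clearing rejects a bid of depth at least $\sqrt{T+1}/4$.
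\end{theorem}
\begin{proof}
Let $A$ be the $T\times T$ matrix with $A_{ti}=1$ if $t-i$ is a square modulo $T$, zero included, and $A_{ti}=0$ otherwise. Its rows and columns sum to the even number $d=(T+1)/2$. The standard identities for Paley's construction \cite{paley} are
\begin{equation}\label{paley}
A+A^\top=\mathrm{Id}+\mathbf 1\mathbf 1^\top,\qquad
A^\top A=\frac{T+1}{4}\big(\mathrm{Id}+\mathbf 1\mathbf 1^\top\big).
\end{equation}

\emph{The market.} Put $N=2T+1$, $\sigma=1/(4N)$ and $H=dN$, and take $L>4Hd/\sigma$. For each period $i$ there are $N$ identical sensor bids of type $i$, offering $A_{ti}$ MW in each period $t$. Of the 1 MW in period $i$, the amount $\sigma$ is a sensor with limit price $L$. Everything else is base. The hourly curves set the prices
\[
\pi_t=L+\tfrac12+\tfrac{dN}{2}-z_t ,
\]
where $z_t\in[0,dN]$ is the executed MIC volume. All prices are within $H$ of $L$.

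\emph{Prices in an admissible clearing.} Let $n_i$ be the number of accepted bids of type $i$, and put $e=n-\frac N2\mathbf 1$. As $N$ is odd, $|e_i|\ge\frac12$ for all $i$. As $d$ is even, $Ae$ is an integer vector. We have $(An)_t-\frac14\le z_t\le(An)_t$, so no price equals $L$. By Lemma \ref{lem:sensor}(i), $n_i>0$ then implies $\pi_i>L$. Thus every accepted sensor is fully executed, $z=An$, and
\[
\pi_i-L=\tfrac12-(Ae)_i .
\]

\emph{The bound.} Suppose that all rejected bids have depth at most $r$, where $0\le r<\sqrt{T+1}/4$. The two parts of Lemma \ref{lem:sensor} give
\begin{equation}\label{vi}
n_i>0\ \Rightarrow\ (Ae)_i\le0,\qquad n_i<N\ \Rightarrow\ (Ae)_i\ge-r .
\end{equation}
Whatever the sign of $e_i$, it follows that $e_i(Ae)_i\le r|e_i|$. By the first identity in \eqref{paley},
\[
\tfrac12\|e\|_2^2\le e^\top Ae\le r\sqrt T\,\|e\|_2 .
\]
So $\|e\|_2\le2r\sqrt T\le T<N/2$, and $0<n_i<N$ for every $i$. Both implications in \eqref{vi} now apply, and $\|Ae\|_\infty\le r$. By the second identity in \eqref{paley},
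\[
Tr^2\ge\|Ae\|_2^2\ge\frac{T+1}{4}\|e\|_2^2\ge\frac{T(T+1)}{16},
\]
which contradicts the choice of $r$.
\end{proof}

\subsection{The cost of finding such a clearing}

With blocks only, the fixed point in Theorem \ref{thm:upper} is easy to find. It is a solution of the continuous relaxation in which each limit price is made less aggressive by $r$. Rounding a solution with at most $T$ fractional blocks gives depths $O(\tau+\kappa QT)$ in polynomial time. For MIC bids the corresponding task is intractable, unless all of PPAD can be solved in polynomial time.

\begin{theorem}\label{thm:ppad}
Fix an integer $a\ge0$. For markets with MIC bids and linear hourly curves, it is PPAD-hard to find an admissible clearing in which the depth of every rejected bid is at most $T^a$ times the bound of Theorem \ref{thm:upper}. This holds even if each MIC bid has at most three suborders.
\end{theorem}
\begin{proof}
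The reduction is given in Appendix \ref{app:ppad}.
\end{proof}

\section{Conclusions}

If all selections can be balanced, an exchange can promise every block that it will not forgo more than twice its own price impact. It can do so without side payments and without changing the PCR clearing conditions. The factor $2$ is optimal for existence and, for blocks of comparable impact, for polynomial-time computation unless $\mathrm P=\mathrm{NP}$. The promise costs at most $\sum_jE_j$ in welfare, and none of the three objectives of \cite{mvv} keeps it automatically.

For MIC bids, the threshold must increase by exactly the mismatch $R$. In EUR/MWh they need an extra factor of order $\sqrt T$ over the block bound \eqref{blockdepth}. The mismatch disappears for the minimum profit bids of \cite{mp}, which is a further argument for that product.

These are worst-case results, and we have not measured impacts or slippages on exchange data. Theorem \ref{thm:upper} is proved for one location only, and its best constant is not determined. We also do not know whether some constant factor on the impacts can be reached in polynomial time when they differ exponentially.

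\appendix
\section{Proofs omitted from the main text}

\subsection{Proof of Theorem \ref{thm:np}}\label{app:np}

\begin{proof}
Fix a rational $\varepsilon\in(0,1)$ with $2-2\varepsilon>\alpha$, and take a 3-SAT formula. We use the switches from the proof of Theorem \ref{thm:sharp}, with $p=2$.

Each variable has a period that is a switch from $p$ to $p-1$ at $3/2$. Each clause has a period that is a switch from $p+16$ to $p$ at $1/2$. Each literal is a block with limit price $p$. It sells 1 MW in the period of its variable and in the period of each clause containing it. An accepted literal receives $p$ in all its clause periods. Its margin is therefore $-1$ if its negation is accepted, and $0$ otherwise.

Each clause also gets its own copy of the three blocks and three periods of Theorem \ref{thm:sharp}, with $I=1$ and $R=0$. Each of these blocks sells a further $1/8$ MW in the period of the clause. Its limit price is adjusted so that its margin is unchanged when that period has price $p+16$. Since $3/8<1/2$, these blocks never affect the clause price, and their impacts remain $1$. Their margins are
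\[
2-2\varepsilon-y_k-(1-\varepsilon)y_{k-1}-2\chi,
\]
where $\chi=1$ if some literal of the clause is accepted and $\chi=0$ otherwise. With $m$ clauses, the impact of a literal lies between $1$ and $1+16m\le16n$.

If the formula is satisfiable, accept exactly the true literals of a satisfying assignment. All literals have margin $0$, and all other blocks have margin $-2\varepsilon$. This is a market equilibrium.

Suppose that the formula is unsatisfiable. An admissible clearing never accepts a literal together with its negation, so some clause has $\chi=0$. By the proof of Theorem \ref{thm:sharp}, one of its three blocks has opportunity cost $2-2\varepsilon>\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ppad}}\label{app:ppad}

\begin{proof}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{pure}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to the following.
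\begin{itemize}
\item NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$; if some input is $1$, then $w$ is $0$.
\item PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$; if $u$ is in $\{0,1\}$, both outputs equal $u$.
\end{itemize}

Create one period for each node, and two auxiliary periods for each PURIFY gate. Let $T$ be the total. Put $N=\lceil20C_0\rceil T^{a+1}$, $\sigma=1/(10NT)$, $H=1$ and $L=40T+5$. In period $w$, the hourly curve sets the price $L+p_w$ with $p_w=1-z_w$, where $z_w$ is the executed MIC volume.

Each period $w$ is given one or two input periods and a number $\theta_w$, specified below. It has $N$ identical sensor bids. Each has a base of $1/N$ MW in $w$, and a sensor with limit price $L+\theta_w$ in each input period. The sensors in any one period total at most $TN\sigma=0.1$, so $-0.1\le p_w\le1$ and Lemma \ref{lem:sensor} applies. We have $\tau=0$, $\kappa=1$ and $Q=1/N$, so the allowed depth is at most $0.1$. In any clearing of the required kind:
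\begin{itemize}
\item if $p_u<\theta_w$ for every input $u$, no bid of $w$ is accepted, and $p_w\ge0.9$;
\item if $p_u>\theta_w+0.1$ for some input $u$, all bids of $w$ are accepted, and $p_w\le0$.
\end{itemize}
Give a period the value $0$ if $p_w\le0$, the value $1$ if $p_w\ge0.9$, and $\bot$ otherwise.

For a NOR gate, give $w$ the inputs $u,v$ and $\theta_w=0.5$. The gate is then satisfied. With a single input and the same $\theta$, a period negates the values $0$ and $1$.

For a PURIFY gate, give the auxiliary periods $v',w'$ the input $u$, with $\theta_{v'}=0.2$ and $\theta_{w'}=0.6$. Let $v$ negate $v'$, and let $w$ negate $w'$. If $u$ has value $0$ or $1$, then $v$ and $w$ have the same value as $u$. In every case, either $p_u>0.3$ and $v$ has value $1$, or $p_u<0.6$ and $w$ has value $0$. So this gate is satisfied too. The market has polynomial size, which completes the reduction.
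\end{proof}

\end{document}
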